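\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bL}{\mathbf{\Lambda}}
\newcommand{\bT}{\mathbf{\Theta}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Learning the BTL-NMF Ranking Model from Uneven Schedules:
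An Algorithm at $n^{5/4}$ Matches and a Matching Low-Degree Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Learning BTL-NMF from Uneven Schedules}
\institute{}
\maketitle

\begin{abstract}
The BTL-NMF model explains match outcomes by a nonnegative low-rank matrix of
Bradley-Terry-Luce skills. We study how many matches are needed to learn it
efficiently when the schedule depends on the skills. There are $n$ players and
$n$ tournaments, the number of factors is fixed, and skill ratios are bounded.
Possible matches are played independent Poisson numbers of times at unknown
rates. These rates are at least those of a uniform schedule with $T_0$ matches,
and they sum to at most $T=n^{O(1)}$. Global maximum likelihood is consistent
once $T_0\gg n\log n$. We give polynomial-time estimators that are consistent
once $T_0$ exceeds $\min\{\sqrt{nT},n^{5/4}\}$ by a polylogarithmic factor. If
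$T_0$ is below this threshold by a factor $n^{\delta}$, then no polynomial of
degree $o(n^{\delta/4})$ in the data predicts asymptotically better than a coin
toss, on an instance with two factors and skills in $\{1,2,3\}$. This lower
bound is unconditional for low-degree estimators. Its extension to all
polynomial-time algorithms rests on a hardness assumption that we state
explicitly.
\end{abstract}

\section{Introduction}
Tennis players do not meet at random. Entry decisions and seedings determine
who plays whom, and both depend on how strong the players are on the surface at
hand. Some competitions go further and deliberately pair opponents of equal
strength. A guarantee for a ranking method should therefore allow the schedule
to depend on the quantities being estimated.

Xia, Tan, Filstroff and F\'evotte~\cite{Xia} introduced a ranking model designed
to discover latent conditions such as the court surface. It joins the
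{\em Bradley-Terry-Luce} (BTL) model with {\em nonnegative matrix
factorization} (NMF). With $M$ tournaments and $N$ players, player $i$ beats
player $j$ in tournament $m$ with probability
\begin{equation}\label{eqn:model}
p_{mij}=\frac{\Lambda_{mi}}{\Lambda_{mi}+\Lambda_{mj}},\qquad
\bL=\bW\bH,\quad \bW\in\R_+^{M\times K},\quad \bH\in\R_+^{K\times N}.
\end{equation}
They fitted the model by local optimization from $150$ random starts, and one
factor for the men's data turned out to represent clay. This raises the question
of how much data a {\em tractable} method needs in order to find such structure.

Suppose that the calendar contains a uniformly random schedule which would be
large enough on its own. The organizers then add further matches, all played
honestly, and do not say which matches are which. This is known to cause
essentially no harm in the plain BTL model~\cite{YCOM}, and also in the
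completion of a low-rank matrix from its entries~\cite{ChengGe}. We show that
the combination of the two behaves differently, and we determine by how much.

\subsection{Main Contributions}
\paragraph{Model:} Let $n=\max\{M,N\}$. We fix $K$ and a bound $B$ on the ratio
of two skills within a tournament. Each triple $(m,i,j)$ is played an
independent Poisson number of times. The rates are unknown and may depend on
$\bL$ in any way, subject to two conditions. They dominate a uniform schedule
with $T_0$ expected matches, and the expected total is at most $T$, where
$T\ge n$. The loss is the mean squared error of the probabilities
\eqref{eqn:model} over all triples. The critical quantity is
\begin{equation}\label{eqn:thr}
T_*:=\min\big\{\sqrt{nT},\;n^{5/4}\big\}.
\end{equation}

\paragraph{Algorithms and Theory:} The global maximizer of the likelihood has
error $O(n\log T/T_0)$, so extra matches are statistically almost harmless
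(Theorem~\ref{thm:mle}). A standard convex relaxation has error
$O(\sqrt{nT}/T_0)$, which deteriorates without limit as matches are added. We
give a polynomial-time algorithm whose error is
$O((n^{5/4}/T_0)^{1/3}\log^2T)$, wherever the extra rate is placed
(Theorem~\ref{thm:alg}). It uses semidefinite programs to locate the comparisons
that the schedule avoids, and reweights the data towards them.

\paragraph{Lower Bound:} For $M=N=n$, $K\ge2$ and $B\ge3$, both branches of
\eqref{eqn:thr} are sharp for low-degree estimators. If
$T_0\le T_*/(16000D^4)$, there is a random instance on which no polynomial of
degree $D$ improves on the error of the constant prediction $1/2$ by more than
$1/n$ (Theorem~\ref{thm:low}). The instance has only clay specialists and grass
specialists, and every extra match is between equally strong opponents.
Proposition~\ref{prop:test} gives a conditional extension to all
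polynomial-time algorithms.

\subsection{Related Work}
Guarantees for latent-factor ranking mostly concern the variant in which the
matrix of log-skills has low rank. Nearly linear sample sizes are known for
suitable random designs~\cite{LuNeg,NOTX}, recently with entrywise
accuracy~\cite{LSS}. Park et al.~\cite{Park} allow non-uniform designs with
balanced marginals and obtain excess risk of order $\sqrt{n/T}$, up to
logarithms. Our bound $\sqrt{nT}/T_0$ is of this type and follows from standard
max-norm arguments~\cite{SS,CaiZhou}. To our knowledge, the $n^{5/4}$ algorithm
and the lower bound are new for the log-skill variant as well.

Our schedules are {\em semirandom} in the sense of Feige and Kilian~\cite{FK},
with the restriction that the rates are fixed before sampling. The closest
results are positive ones. Yang, Chen, Orecchia and Ma~\cite{YCOM} treat the BTL
model (see also~\cite{YangMa}). Cheng and Ge~\cite{ChengGe} and Kelner et
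al.~\cite{KLLST} treat matrix completion. The reweighting methods
in~\cite{YCOM,ChengGe,KLLST} retain a nearly linear sample size.

On the negative side, slow rates can be computationally necessary in sparse
regression~\cite{ZWJ}, and rank-two NMF is NP-hard on worst-case
inputs~\cite{Van}. Parity constraints on three variables give barriers at
$n^{3/2}$ samples for agnostic learning~\cite{DLS} and tensor
completion~\cite{BM}. We also use such constraints, but place them in the
schedule, so the outcomes follow \eqref{eqn:model} exactly. Our tools include
semirandom refutation~\cite{AGK,HKM} and the low-degree method for
estimation~\cite{SW,SohnWein}. We indicate below where each enters.

\subsection{Paper Outline}
Sec.~\ref{sec:setup} defines the problem and analyzes maximum likelihood.
Sec.~\ref{sec:alg} develops the algorithm. Sec.~\ref{sec:low} proves the lower
bound and compares it with neighboring models. Sec.~\ref{sec:con} lists what
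remains open.

\section{Problem Setup, Statistical Model, and Likelihood}\label{sec:setup}
\subsection{Problem Definition and Model}
Let $\cE=\{(m,i,j):1\le m\le M,\ 1\le i<j\le N\}$, and let $U$ be the uniform
probability measure on $\cE$. For a measure $\nu$ and a function $q$ on $\cE$,
write $\nu(q)=\sum_e\nu_eq_e$ and $|\nu|=\nu(1)$.

Let $\cM$ be the set of matrices $\bL=\bW\bH$ as in \eqref{eqn:model} whose
entries lie in $[1,B]$. Since rows may be rescaled freely, this only bounds
skill ratios within each tournament. A {\em schedule} is a measure $\mu$ on
$\cE$. Triple $e$ is played $\mathrm{Poi}(\mu_e)$ times, independently over $e$,
and the outcomes independently follow \eqref{eqn:model}. We observe the number
$b^{(m)}_{ij}$ of wins of $i$ over $j$ in tournament $m$, for all $m$ and
$i\ne j$. The class of instances is
\[
\cI(T_0,T)=\big\{(\bL,\mu):\ \bL\in\cM,\ \ \mu_e\ge T_0/|\cE|\text{ for all }e,
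\ \ |\mu|\le T\big\}.
\]
An estimator $\hat p$ may use $K,B,T_0,T$, but not $\mu$. Its risk is
$\cR(\hat p)=\E\,U((\hat p-p)^2)$.

We assume throughout that $N\ge2$, $n\ge16$ and $T\ge\max\{n,T_0\}$. The letters
$c$ and $C$ denote positive constants that depend only on $K$ and $B$ and may
change from line to line.

\subsection{Likelihood of the BTL-NMF Model}
Given the list of matches played, the negative log-likelihood is
\[
f(\bL)=-\sum_m\sum_{i\ne j}b_{ij}^{(m)}
\log\frac{\Lambda_{mi}}{\Lambda_{mi}+\Lambda_{mj}}.
\]
The following benchmark comes from a standard covering argument.

\begin{theorem}\label{thm:mle}
Let $\hat\bL$ minimize $f$ over $\cM$, and let $\hat p$ be its win
probabilities. On every instance in $\cI(T_0,T)$, we have
$\E\,\mu((\hat p-p)^2)\le Cn\log T$. Hence $\cR(\hat p)\le Cn\log T/T_0$.
\end{theorem}
\begin{proof}
Choose a row basis of $\bL\in\cM$ with maximal volume. By Cramer's rule, every
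row is a combination of these at most $K$ rows, with coefficients in $[-1,1]$.
Hence $\cM$ has an entrywise $(1/T)$-net $\mathcal N\subset\cM$ with
$\log|\mathcal N|\le Cn\log T$.

For $\bL'\in\mathcal N$ with probabilities $p'$, put
\[
A(\bL')=\mu\Big(1-\sqrt{pp'}-\sqrt{(1-p)(1-p')}\Big)
\ge\tfrac12\,\mu\big((p-p')^2\big).
\]
The Poisson generating function gives
$\E\exp\{A(\bL')+\frac12(f(\bL)-f(\bL'))\}=1$. Let $\tilde\bL$ be the net point
nearest to $\hat\bL$. Summing over the net and applying Jensen's inequality
gives
\[
\E A(\tilde\bL)\le\log|\mathcal N|+\tfrac12\E[f(\tilde\bL)-f(\bL)].
\]
Rounding to the net changes the loss of each match by at most $2/T$, and
$f(\hat\bL)\le f(\bL)$. So the last term is at most $1$. Rounding changes each
probability by at most $1/T$, which proves the first claim. The second follows
from $\mu\ge T_0U$. \qed
\end{proof}

\section{Algorithms and Theoretical Guarantees}\label{sec:alg}
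A convex fit is accurate on the matches to which it is fitted. The difficulty is
that its error may lie on comparisons that the schedule almost never makes. We
will extract a few subsets of the data, such that accuracy on all of them
implies accuracy on average over $\cE$.

\subsection{Convex Relaxation of the Likelihood}
The {\em max-norm} $\|\cdot\|_{\max}$ is the matrix norm whose unit ball
consists of the off-diagonal blocks of positive semidefinite matrices with unit
diagonal. We use four standard facts, in which $\sigma_1,\sigma_2,\ldots$ are
independent uniform signs.
\begin{itemize}
\item[(F1)] $\max|A_{ij}|\le\|\bA\|_{\max}\le
\sqrt{\operatorname{rank}\bA}\,\max|A_{ij}|$; see~\cite{LMSS}.
\item[(F2)] If $\|\bA\|_{\max}\le1$, then $\bA/2$ is a convex combination of
matrices $xy^T$ with sign vectors $x,y$. This is Grothendieck's inequality;
see~\cite{SS}. By the sub-Gaussian maximal inequality, any $t$ positions
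$z_1,\ldots,z_t$ in an $a\times b$ matrix then satisfy
$\E\sup_{\|\bA\|_{\max}\le1}\sum_s\sigma_sA_{z_s}\le3\sqrt{t(a+b)}$.
\item[(F3)] If $\bX_k$ are independent centered symmetric $d\times d$ matrices
with $\sum_k\bX_k^2\preceq v\bI$ almost surely, then
$\E\|\sum_k\bX_k\|\le2\sqrt{2v\log(2d)}$. This follows by symmetrization
from~\cite[Theorem~4.1.1]{Tropp}.
\item[(F4)] Let $\hat\nu$ be the counting measure of a Poisson sample with
intensity $\nu$. For any bounded class of functions,
$\E\sup_q|\hat\nu(q)-\nu(q)|\le\E\sup_q|\sum_s\sigma_sq_{e_s}|$, where $(e_s)$
is a Poisson sample with intensity $2\nu$. To see this, replace $\nu$ by an
independent copy of $\hat\nu$ and use Jensen's inequality.
\end{itemize}

Let $\Theta_{mi}=\log(\Lambda_{mi}/B)=-\sum_{r\ge1}(1-\Lambda_{mi}/B)^r/r$.
The matrix with entries $(1-\Lambda_{mi}/B)^r$ has rank at most
$\binom{K+r}{r}$. So (F1) gives
\begin{equation}\label{eqn:R}
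\|\bT\|_{\max}\le R:=1+\sum_{r\ge1}\frac1r\binom{K+r}{r}^{1/2}
\Big(1-\frac1B\Big)^r<\infty .
\end{equation}

Let $\cD_0,\ldots,\cD_J$ be lists of matches, with sizes $t_l$ and counting
measures $\hat\nu_l$ on $\cE$. Let $f_l$ be the negative log-likelihood of
$\cD_l$, viewed as a convex function of the log-skills. Given weights
$\omega_l\ge0$, we consider the program
\begin{equation}\label{eqn:fit}
\min_{\|\bT'\|_{\max}\le R}\ \sum_{l=0}^J\omega_lf_l(\bT').
\end{equation}
For an approximate solution $\hat\bT$, let $\hat p$ be the BTL probabilities
with log-skills $\hat\bT$. Define
\[
q^{\bA}_{mij}=\frac{(A_{mi}-A_{mj})^2}{64R^2},\qquad \hat q=q^{\hat\bT-\bT}.
\]
The logistic function is $\frac14$-Lipschitz, so $(\hat p-p)^2\le4R^2\hat q$.

\begin{lemma}\label{lem:fit}
{\rm(a)} Suppose that the lists and weights are chosen without looking at
outcomes, and that $\hat\bT$ solves \eqref{eqn:fit} to additive accuracy
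$\epsilon$. Conditionally on the triples in the lists and on the weights,
\[
\E\sum_l\omega_l\hat\nu_l(\hat q)\le
C\Big(\epsilon+\sum_l\omega_l\sqrt{nt_l}\Big).
\]
{\rm(b)} If $\hat\nu$ is a Poisson sample with intensity $\nu$, then
\[
\E\sup_{\|\bA\|_{\max}\le2R}|\hat\nu(q^{\bA})-\nu(q^{\bA})|\le C\sqrt{n|\nu|}.
\]
\end{lemma}
\begin{proof}
For a match $s$ on the triple $e_s=(m,i,j)$, let $y_s$ indicate that $i$ wins,
and put $\Delta_s(\bA)=A_{mi}-A_{mj}$. The logistic loss is strongly convex on
$[-2R,2R]$, and $\bT$ is feasible by \eqref{eqn:R}. Therefore
\[
c\sum_l\omega_l\hat\nu_l(\hat q)\le\epsilon+\sum_l\omega_l
\sup_{\|\bA\|_{\max}\le2R}\sum_{s\in\cD_l}(y_s-p_{e_s})\Delta_s(\bA).
\]
By symmetrization, contraction and (F2), the $l$-th supremum has expectation at
most $C\sqrt{nt_l}$. This proves (a). For (b), apply (F4), remove the square by
the contraction principle~\cite[Theorem~4.12]{LT}, and use (F2) and Jensen's
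inequality. \qed
\end{proof}

Take a single list containing all matches, with weight $1$ and $\epsilon=1$.
Lemma~\ref{lem:fit} shows that this {\em unweighted fit} satisfies
\begin{equation}\label{eqn:slow}
\E\,\mu((\hat p-p)^2)\le C\sqrt{nT},\qquad \cR(\hat p)\le C\sqrt{nT}/T_0 .
\end{equation}

\subsection{A Tractable Family of Error Patterns}
To improve on \eqref{eqn:slow}, we would like to search for error patterns
$q^{\bA}$ that the schedule misses. We embed these patterns in a convex set over
which we can optimize.

Let $\cF$ be the set of tensors $F\in\R^{M\times N\times N}$ with the following
two properties.
\begin{itemize}
\item[(i)] The flattening of $F$ with rows $(m,i)$ and columns $j$, and the
flattening with rows $(m,j)$ and columns $i$, both have max-norm at most $1$.
\item[(ii)] There is a symmetric $N^2\times N^2$ matrix $\bZ$ with unit diagonal
such that $\bZ\succeq F_mF_m^T$ for all $m$, and $\bZ^\Gamma\succeq0$. Here
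$F_m=(F_{mij})_{ij}\in\R^{N^2}$ and
$Z^\Gamma_{(i,j'),(i',j)}:=Z_{(i,j),(i',j')}$.
\end{itemize}
The set $\cF$ is compact, convex and symmetric about zero, and its members have
entries in $[-1,1]$. Let $\cQ$ be the set of its entrywise nonnegative members.

Let $\mathcal K$ be the convex hull of the tensors $x\otimes y\otimes z$ with
sign vectors $x,y,z$. Taking $\bZ=(y\otimes z)(y\otimes z)^T$ shows that
$\mathcal K\subset\cF$. If $\|\bA\|_{\max}\le2R$, then by (F2) the tensor
$(A_{mi}-A_{mj})/(8R)$ lies in $\mathcal K$. Since $\mathcal K$ is closed under
entrywise products, it contains $q^{\bA}$. In particular,
\begin{equation}\label{eqn:inQ}
\hat q\in\cQ .
\end{equation}

The next lemma says that about $n^{3/2}$ samples suffice to estimate the mean of
every member of $\cF$, under any schedule. It is a form of semirandom 3-XOR
refutation~\cite{AGK}. The separation of heavy pairs comes from~\cite{AGK}, and
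the diagonal reweighting from~\cite{HKM}. We give a full proof for the set
$\cF$.

\begin{lemma}\label{lem:tensor}
If $\hat\nu$ is a Poisson sample on $\cE$ with any intensity $\nu$, then for all
$\gamma\in(0,1)$,
\[
\E\sup_{F\in\cF}|\hat\nu(F)-\nu(F)|\le2\gamma|\nu|+C\gamma^{-3}n^{3/2}\log n .
\]
\end{lemma}
\begin{proof}
By (F4) and a rescaling of $\gamma$, it suffices to show that every fixed list
of triples $e_s=(m_s,i_s,j_s)$, $1\le s\le t$, satisfies
\begin{equation}\label{eqn:rad}
\E\sup_{F\in\cF}\sum_s\sigma_sF_{e_s}\le
C\big(\gamma t+\gamma^{-3}n^{3/2}\log n\big).
\end{equation}
This is trivial if $t<n$, so assume $t\ge n$. Put $L=\gamma^{-2}$.

{\em Heavy pairs.} At most $t/L$ pairs occur as $(m_s,i_s)$ more than $L$ times.
The triples containing them lie in at most $t/L$ rows of the first flattening.
By (i) and (F2), they contribute at most $3\sqrt{t(t/L+n)}$. The same holds for
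the remaining triples whose pair $(m_s,j_s)$ occurs more than $L$ times. Remove
both groups.

{\em Light pairs.} Put $d=\lceil t/n\rceil$. Partition the rest of the list into
at most $2n$ blocks $I_k$, each of size at most $d$ and contained in a single
tournament. Writing $\delta_{(i,j)}$ for the coordinate vectors of $\R^{N^2}$,
define
\[
a_k=\sum_{s\in I_k}\sigma_s\delta_{(i_s,j_s)},\qquad
\bG_k=\sum_{s\ne s'\in I_k}\sigma_s\sigma_{s'}\,
\delta_{(i_s,j_{s'})}\delta_{(i_{s'},j_s)}^T .
\]
By (ii) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eqn:cs}
\sum_k\sum_{s\in I_k}\sigma_sF_{e_s}\le\sum_k\sqrt{a_k^T\bZ a_k}
\le\sqrt{2n}\,\Big(t+\Big\langle\sum_k\bG_k,\bZ^\Gamma\Big\rangle\Big)^{1/2}.
\end{equation}

The matrices $\bG_k$ are symmetric, centered and independent. Let $\bS_k$ be the
diagonal matrix whose entry at $(i,j)$ counts the ordered pairs $s\ne s'$ in
$I_k$ with $i_s=i$ and $j_{s'}=j$. Then $\bS_k\preceq L^2\bI$ and
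$\sum_k\tr\bS_k\le td$. Diagonal dominance gives
$-\bS_k\preceq\bG_k\preceq\bS_k$. Set
\[
\tau=\frac{td}{n^2},\quad \bS=\tau\bI+\sum_k\bS_k,\quad
\bP_k=\bS^{-1/2}\bS_k\bS^{-1/2},\quad \bX_k=\bS^{-1/2}\bG_k\bS^{-1/2}.
\]
Since $-\bP_k\preceq\bX_k\preceq\bP_k$, we can write
$\bX_k=\bP_k^{1/2}\mathbf V_k\bP_k^{1/2}$ with $\mathbf V_k$ symmetric and
$\|\mathbf V_k\|\le1$. Hence $\bX_k^2\preceq\|\bP_k\|\bP_k$, and so
$\sum_k\bX_k^2\preceq(L^2/\tau)\bI$.

The matrix $\bZ^\Gamma$ is positive semidefinite with unit diagonal. So the
inner product in \eqref{eqn:cs} is at most $\|\sum_k\bX_k\|\tr\bS$, whatever
$\bZ$ is. By (F3), the expectation of this bound is at most
\[
CL\sqrt{\log n/\tau}\cdot2td\le CLt\sqrt{n\log n}.
\]
Thus the light triples contribute at most $C\gamma^{-1}\sqrt{tn^{3/2}\log n}$.
Adding the heavy triples and using the inequality of arithmetic and geometric
means proves \eqref{eqn:rad}. \qed
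\end{proof}

\subsection{Thinning the Schedule}\label{sec:thin}
Fix $\epsilon\in(0,1]$ and a list $\cD_l$. Set
\begin{equation}\label{eqn:Ql}
\omega_l=\frac{12}{t_l+n/\epsilon^2},\qquad
\cQ_l=\{q\in\cQ:\ \omega_l\hat\nu_l(q)\le\epsilon\}.
\end{equation}
The members of $\cQ_l$ are the error patterns that $\cD_l$ barely sees. We cover
all of them by one function $g_l:\cE\to[0,1]$, using the following procedure
\textsc{Cover}.
\begin{quote}
Start with $g=0$. Find $q\in\cQ_l$ that maximizes $U((1-g)q)$ to additive
accuracy $\epsilon/2$. If $U((1-g)q)\ge\epsilon/2$, replace $g$ by $g+(1-g)q$
and repeat. Otherwise return $g_l=g$.
\end{quote}
Each step is a semidefinite program of polynomial size. It is strictly feasible
with an inverse-polynomial margin: take $q$ to be a small positive constant, and
use identity matrices for $\bZ$ and for the diagonal blocks certifying (i). So
each step takes polynomial time.

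\begin{lemma}\label{lem:cover}
\textsc{Cover} makes at most $2/\epsilon$ updates, and $g_l$ is bounded
pointwise by a sum of at most $2/\epsilon$ members of $\cQ_l$. Moreover,
\begin{equation}\label{eqn:cover}
U((1-g_l)q)\le\epsilon+\omega_l\hat\nu_l(q)\qquad\text{for every }q\in\cQ .
\end{equation}
\end{lemma}
\begin{proof}
Each update keeps $g$ in $[0,1]$, adds at most $q$ to $g$, and raises $U(g)$ by
at least $\epsilon/2$. This proves the first two claims. At termination,
$U((1-g_l)q)\le\epsilon$ on $\cQ_l$. For general $q\in\cQ$, apply this to
$\epsilon q/(\epsilon+\omega_l\hat\nu_l(q))$, which lies in $\cQ_l$. \qed
\end{proof}

By \eqref{eqn:cover}, a good fit on $\cD_l$ controls the error outside the
region described by $g_l$. We will see that this region carries at most about
half of the schedule. We therefore restrict attention to it and repeat, until
only about $n^{3/2}$ matches remain. At that point the bound $\sqrt{nT}$ in
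\eqref{eqn:slow} has become $n^{5/4}$.

\subsection{Summary of Algorithm and Its Guarantee}
Algorithm~\ref{alg:main} collects these steps. Outcomes are used only in the
final fit.

\begin{algorithm}[t]
\caption{Likelihood fitting with schedule thinning}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} The matches, and $K,B,T_0,T$ with $T_0\ge n^{5/4}$.
\STATE \textbf{Init:} $\epsilon=(n^{5/4}/T_0)^{1/3}$, $J=\lceil\log_2T\rceil$,
$\pi_0\equiv1$. Assign each match independently and uniformly to one of the
batches $0,\ldots,J$.
\FOR{$l=0,\ldots,J$}
\STATE Form $\cD_l$ by independently keeping each match of batch $l$ with
probability $\pi_l(e)$, where $e$ is its triple.
\STATE If $l<J$, define $\omega_l$ and $\cQ_l$ by \eqref{eqn:Ql}, compute $g_l$
by \textsc{Cover}, and set $\pi_{l+1}=g_l\pi_l$.
\ENDFOR
\STATE Set $\omega_J=(J+1)/T_0$ and solve \eqref{eqn:fit} to additive accuracy
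$\epsilon$.
\RETURN the BTL probabilities $\hat p$ of the solution.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Fix $K$ and $B$, and let $T_0\ge n^{5/4}$. Algorithm~\ref{alg:main} runs in time
polynomial in $n$, $T$ and the number of matches. On every instance in
$\cI(T_0,T)$,
\[
\cR(\hat p)\le C\Big(\frac{n^{5/4}}{T_0}\Big)^{1/3}\log^2T .
\]
Consequently, if $T=n^{O(1)}$ and $T_0/(T_*\log^6n)\to\infty$, there is a
polynomial-time estimator whose risk tends to zero uniformly over $\cI(T_0,T)$.
\end{theorem}
\begin{proof}
The running time follows from Lemma~\ref{lem:cover}. The batches are independent
Poisson samples, and $\pi_l$ depends only on earlier rounds. So, conditionally on
those rounds, $\hat\nu_l$ is a Poisson sample with intensity
$\nu_l=\pi_l\mu/(J+1)$.

{\em Step 1: the last list is short.} For $l<J$, let
$\xi_l=\sup_{F\in\cF}|\hat\nu_l(F)-\nu_l(F)|$. Lemma~\ref{lem:cover} and
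\eqref{eqn:Ql} give
\[
|\nu_{l+1}|=\nu_l(g_l)\le\frac2\epsilon
\Big[\frac{\epsilon}{12}\Big(t_l+\frac n{\epsilon^2}\Big)+\xi_l\Big].
\]
Apply Lemma~\ref{lem:tensor} conditionally, with $\gamma=\epsilon/12$, to obtain
\[
\E|\nu_{l+1}|\le\tfrac12\E|\nu_l|+C\epsilon^{-4}n^{3/2}\log n .
\]
Since $|\nu_0|\le T\le2^J$, it follows that
\begin{equation}\label{eqn:short}
\E t_J=\E|\nu_J|\le C\epsilon^{-4}n^{3/2}\log n .
\end{equation}

{\em Step 2: the lists together control the error.} We have
$1-\pi_J\le\sum_{l<J}(1-g_l)$. The assumption $\mu\ge T_0U$ gives
$\pi_JU\le\omega_J\nu_J$. Hence, by \eqref{eqn:inQ} and \eqref{eqn:cover},
\begin{align*}
U(\hat q)&\le\sum_{l<J}U((1-g_l)\hat q)+U(\pi_J\hat q)\\
&\le J\epsilon+\sum_{l=0}^J\omega_l\hat\nu_l(\hat q)
+\omega_J\big|\nu_J(\hat q)-\hat\nu_J(\hat q)\big| .
\end{align*}
Bound the last two terms by parts (a) and (b) of Lemma~\ref{lem:fit}. For $l<J$,
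\eqref{eqn:Ql} implies $\omega_l\sqrt{nt_l}\le6\epsilon$. With
\eqref{eqn:short}, this yields
\[
\E\,U(\hat q)\le CJ\epsilon+C\omega_J\sqrt{n\,\E|\nu_J|}
\le CJ\Big(\epsilon+\frac{n^{5/4}\sqrt{\log n}}{\epsilon^2T_0}\Big).
\]
The risk bound follows from $\epsilon^3=n^{5/4}/T_0$. For the last claim, use
the unweighted fit \eqref{eqn:slow} when $T\le n^{3/2}$, and
Algorithm~\ref{alg:main} otherwise. \qed
\end{proof}

\section{A Hard Schedule and Discussion}\label{sec:low}
In this section $M=N=n$, $K\ge2$ and $B\ge3$. We put $\rho=T_0/T_*$ and assume
$\rho\le1/2$.

\subsection{Details on the Instance}\label{sec:inst}
Each player independently receives a uniform sign $u_i$, where $+1$ denotes a
clay specialist and $-1$ a grass specialist. Each tournament independently
receives a type $(s_m,\chi_m)$ from Table~\ref{tab:types}. Note that
$\E u_i=\E s_m=\E\chi_m=0$. Row $m$ of $\bW$ is
$(\frac{1+s_m}2,\frac{1-s_m}2)$, and column $i$ of $\bH$ is $(2+u_i,2-u_i)^T$.
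Then
\[
\Lambda_{mi}=2+s_mu_i\in\{1,2,3\},\qquad
p_{mij}=\tfrac12+X_{mij},\qquad X_{mij}:=\tfrac18s_m(u_i-u_j).
\]
The constant prediction $1/2$ has risk $\E X_{mij}^2=1/96$.

\begin{table}[t]
\centering
\caption{Tournament types in the hard instance}\label{tab:types}
\begin{tabular}{|l|c|c|c|l|}
\hline
Type & Probability & $s_m$ & $\chi_m$ & Pairs that receive extra matches\\
\hline
Clay & $1/6$ & $+1$ & $+1$ & same specialty\\
Grass & $1/6$ & $-1$ & $+1$ & same specialty\\
Neutral, mixed draw & $1/3$ & $0$ & $-1$ & opposite specialties\\
Neutral, open draw & $1/3$ & $0$ & $0$ & all pairs\\
\hline
\end{tabular}
\end{table}

The schedule is
\begin{equation}\label{eqn:sched}
\mu_{mij}=2\lambda\big(1+(1-\eta)\chi_mu_iu_j\big),\qquad
\lambda=\frac{T'}{4|\cE|},\quad\eta=\frac{2T_0}{T'},\quad
T'=\min\{T,\rho n^{3/2}\}.
\end{equation}
Here $\eta\le\max\{2\rho,2n^{-1/4}\}\le1$. Every rate lies between
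$2\lambda\eta=T_0/|\cE|$ and $4\lambda\le T/|\cE|$, so every realization belongs
to $\cI(T_0,T)$. Opponents of unequal skill meet at exactly the minimum rate.
Since $|\cE|\ge n^3/4$ and $T_0^2/(nT')\le\rho$, we also have
\begin{equation}\label{eqn:snr}
\lambda n^{3/2}\le\rho,\qquad\lambda(\eta/4)^2n^2\le\rho .
\end{equation}

Now let $e=(m,i,j)$ range over {\em ordered} triples with $i\ne j$, and write
$b_e=b^{(m)}_{ij}$. Given the hidden types, the $b_e$ are independent Poisson
variables. Using $s_m\chi_m=s_m$ and $u_iu_j(u_i-u_j)=-(u_i-u_j)$, we find that
$b_e$ has mean $\lambda(1+\psi_e)$, where
\begin{equation}\label{eqn:psi}
\psi_{mij}=(1-\eta)\chi_mu_iu_j+\tfrac\eta4s_mu_i-\tfrac\eta4s_mu_j .
\end{equation}
Thus the schedule carries a strong signal, but only through a product of three
hidden variables. The outcomes carry a signal through products of two, but it is
diluted by the factor $\eta$. The two inequalities in \eqref{eqn:snr} will hide
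these two signals.

\subsection{Lower Bound for Low-Degree Estimators}
An estimator has {\em degree} at most $D$ if each $\hat p_e$ is a real polynomial
of degree at most $D$ in the counts $(b_{e'})$. Polynomials of logarithmic degree
are the usual proxy for spectral and message-passing methods~\cite{SW}. The next
theorem also covers degrees that grow as a power of $n$.

\begin{theorem}\label{thm:low}
Let $M=N=n\ge16$, $K\ge2$, $B\ge3$, $T\ge n$ and $D\ge1$. Suppose that
$T_0\le T_*/(16000D^4)$. Averaged over the instance of Sec.~\ref{sec:inst},
every estimator of degree at most $D$ has risk at least
\[
\frac1{96}-\frac1n .
\]
In particular, its risk is this large on some instance in $\cI(T_0,T)$.
\end{theorem}

The proof bounds correlations by cumulants, following Schramm and
Wein~\cite{SW}, in the dual form used by Sohn and Wein~\cite{SohnWein}. The
open-draw tournaments supply the independent noise that this method needs.

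\begin{proof}
Fix a target $X=\frac18s_{m_0}(u_{i_0}-u_{j_0})$. It suffices to show that
$\E(P-X)^2\ge\E X^2-1/n$ for every polynomial $P$ of degree at most $D$.

{\em Step 1: reduction to cumulants.} Let $h_k$ be the orthonormal Charlier
polynomials for $\mathrm{Poi}(\lambda)$. Under $\mathrm{Poi}(\lambda(1+\psi))$,
the mean of $h_k$ is $\psi^k\lambda^{k/2}/\sqrt{k!}$. For a multi-index $\alpha$
on ordered triples, put
\[
h_\alpha=\prod_eh_{\alpha_e}(b_e),\qquad
w_\alpha=\frac{\lambda^{|\alpha|/2}}{\sqrt{\alpha!}},\qquad
\psi^\alpha=\prod_e\psi_e^{\alpha_e}.
\]
Let $\cT(\alpha)$ be the set of tournaments occurring in $\alpha$, and let
$\alpha|_A$ be the restriction of $\alpha$ to a set $A$ of tournaments. Define
\[
\kappa_\alpha=\cum\big(X,(\psi^{\alpha|_{\{m\}}})_{m\in\cT(\alpha)}\big),\qquad
\phi_\alpha=h_\alpha\prod_{m\in\cT(\alpha)}3\cdot\mathbf 1\{m\text{ has an open draw}\}.
\]
Here the joint cumulant is the sum over set partitions
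\begin{equation}\label{eqn:cum}
\cum(V_0,\ldots,V_k)=\sum_{\Pi}(-1)^{|\Pi|-1}(|\Pi|-1)!
\prod_{S\in\Pi}\E\prod_{a\in S}V_a .
\end{equation}

Given that a tournament has an open draw, its counts are independent
$\mathrm{Poi}(\lambda)$ variables, independent of everything else. This has two
consequences. First,
\[
\E[\phi_\alpha\phi_\beta]=3^{|\cT(\alpha)|}\mathbf 1\{\alpha=\beta\}.
\]
Indeed, if $\alpha$ and $\beta$ differ on tournament $m$, then $m$ is forced to
have an open draw, and orthogonality applies there. Second,
\[
\E[\phi_\alpha h_\beta]=\mathbf 1\{\beta|_{\cT(\alpha)}=\alpha\}\;
w_{\beta-\alpha}\,\E\psi^{\beta-\alpha}.
\]
Let $\Phi=\sum_{|\alpha|\le D}w_\alpha\kappa_\alpha\phi_\alpha$. For
$|\beta|\le D$, we obtain
\[
\E[\Phi h_\beta]=w_\beta\sum_{A\subset\cT(\beta)}\kappa_{\beta|_A}\,
\E\psi^{\beta-\beta|_A}=w_\beta\,\E[X\psi^\beta]=\E[Xh_\beta].
\]
The middle equality is the moment-cumulant formula, grouped according to the
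block that contains $X$. Hence $\E[XP]=\E[\Phi P]$, and therefore
$\E(P-X)^2\ge\E X^2-\E\Phi^2$.

We have $\kappa_0=\E X=0$. Each $\alpha$ with $|\alpha|=r$ arises from
$r!/\alpha!$ sequences $(e_1,\ldots,e_r)$, so
\begin{equation}\label{eqn:phi}
\E\Phi^2\le\sum_{r=1}^D\frac{(3\lambda)^r}{r!}
\sum_{e_1,\ldots,e_r}\kappa_{\alpha(e_1,\ldots,e_r)}^2 .
\end{equation}

{\em Step 2: counting.} Expand $X$ into its two monomials, and each $\psi_{e_k}$
into its three monomials in \eqref{eqn:psi}. By multilinearity, $\kappa_\alpha$
becomes a sum of $2\cdot3^r$ terms. Fix one choice of monomials. Suppose that it
uses $a$ {\em long} monomials $\chi uu$ and $a'=r-a$ {\em short} monomials $su$
from the $\psi_{e_k}$. Its coefficient is at most $\frac18(\eta/4)^{a'}$ in
absolute value.

The accompanying cumulant has at most $r+1$ arguments, each bounded by $1$. The
sum $\sum_\Pi(|\Pi|-1)!$ counts the ordered partitions whose first block contains
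the first argument. So by \eqref{eqn:cum}, the cumulant is at most
$(r+1)^r\le(2r)^r$ in absolute value.

Call tournaments and players {\em vertices}. Suppose that some vertex occurs in
exactly one of the $r+1$ chosen monomials. Then every product in
\eqref{eqn:cum} contains a factor $\E u_i$, $\E s_m$ or $\E\chi_m$, and the
cumulant vanishes. We count the sequences for which this does not happen.

The $r$ monomials from the $\psi_{e_k}$ have $3a+2a'$ vertex slots. Each of the
two vertices in the monomial from $X$ fills at least one slot. Every other vertex
that occurs fills at least two. So there are at most $\frac32a+a'-1$ other
vertices. There are at most $(3r)^{3r}$ patterns of coincidences among the slots
and the two given vertices. Finally, each short monomial leaves one player of its
triple unspecified. The number of sequences is therefore at most
\[
(3r)^{3r}\,n^{3a/2+a'-1}\,n^{a'}=\frac{(3r)^{3r}}n\,(n^{3/2})^a\,(n^2)^{a'} .
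\]

Apply the Cauchy--Schwarz inequality to the $2\cdot3^r$ terms, insert these
bounds in \eqref{eqn:phi}, and use \eqref{eqn:snr} and $r!\ge(r/\mathrm e)^r$:
\[
\E\Phi^2\le\frac1n\sum_{r=1}^D\frac{27^r(2r)^{2r}(3r)^{3r}}{r!}\rho^r
\le\frac1n\sum_{r=1}^D(8000D^4\rho)^r\le\frac1n . \qquad\qed
\]
\end{proof}

\subsection{Consequences for General Algorithms}
Theorem~\ref{thm:low} restricts the form of the estimator. The next result shows
what an unrestricted efficient estimator would have to accomplish. Let
$\mathbb P$ be the law of the counts in Sec.~\ref{sec:inst} when $\lambda$ is
doubled and $\eta$ is unchanged. Let $\mathbb Q$ be the law of independent
$\mathrm{Poi}(2\lambda)$ counts. This is a uniform schedule in which all players
are equally strong.

\begin{proposition}\label{prop:test}
Fix $\delta>0$. Let $n\to\infty$ with $T=n^{O(1)}$ and
$n\le T_0\le n^{-\delta}T_*$.

{\rm(a)} Uniformly over nonconstant polynomials $P$ of degree at most
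$n^{\delta/5}$,
\[
|\E_{\mathbb P}P-\E_{\mathbb Q}P|\big/\sqrt{\operatorname{Var}_{\mathbb Q}P}\to0 .
\]

{\rm(b)} Suppose that a polynomial-time estimator has risk tending to zero
uniformly over $\cI(T_0,T)$. Then a polynomial-time test distinguishes
$\mathbb P$ from $\mathbb Q$ with error probability tending to zero.
\end{proposition}
\begin{proof}
(a) Put $D=\lfloor n^{\delta/5}\rfloor$. In the Charlier basis, the supremum of
the squared ratio is
\[
\sum_{1\le|\alpha|\le D}\frac{(2\lambda)^{|\alpha|}}{\alpha!}(\E\psi^\alpha)^2 .
\]
Repeat Step~2 above with moments in place of cumulants, and without $X$. There
are now at most $\frac32a+a'$ vertices in the slots. The sum is at most
$\sum_{r\ge1}(16000D^4\rho)^r$, which tends to zero.

(b) Split the matches independently into two halves. Compute $\hat p$ from the
first half and clip it to $[0,1]$. With $b'$ denoting the counts in the second
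half, put
\[
Y=\sum_{(m,i,j)\in\cE}\big(\hat p_{mij}-\tfrac12\big)\big(b'_{mij}-b'_{mji}\big).
\]
Condition on the first half and on the hidden types. Under either law, $Y$ has
variance at most $T'\le n^{3/2}=o(T_0^2)$. Its mean is $0$ under $\mathbb Q$. By
\eqref{eqn:psi}, its mean under $\mathbb P$ is $2T_0\,U(X(\hat p-\frac12))$. In
probability, $U(X^2)\to1/96$ and $U((\hat p-p)^2)\to0$. So this mean is
$(1/48+o(1))T_0$, and the test $Y>T_0/100$ succeeds. \qed
\end{proof}

Part (a) is the standard evidence~\cite{KWB} for the assumption that no
polynomial-time test distinguishes $\mathbb P$ from $\mathbb Q$. Under that
assumption, part (b) shows that the threshold \eqref{eqn:thr} is optimal, up to a
factor $n^{o(1)}$, among all polynomial-time methods. These include local
likelihood optimization with polynomially many steps and restarts. We do not
prove the assumption, and low-degree evidence is known to fail for some specially
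constructed problems~\cite{BHJK}.

\subsection{Comparison to BTL, Low-Rank BTL and Mixture-BTL}
For $K=1$, the problem in Theorem~\ref{thm:mle} is convex in the log-skills, so
there is no computational gap. For the uniform schedule $\mu=T_0U$, the bound
\eqref{eqn:slow} shows that $T_0\gg n$ suffices for every fixed $K$. Now take
$T_0=n^{1.2}$ and $T=n^{1.5}$ in Sec.~\ref{sec:inst}. The data contain a uniform
subsample from which the model can be learned in polynomial time. Once the extra
matches are mixed in, all estimators of degree $o(n^{1/80})$ fail.

The gap persists if the error is averaged over the schedule itself. For
$n\le T\le n^{3/2}$, consider the worst case of $T^{-1}\E\,\mu((\hat p-p)^2)$
over all schedules with $|\mu|\le T$. It is $O(n\log T/T)$ for maximum likelihood
and $O(\sqrt{n/T})$ for the unweighted fit, since neither bound uses a minimum
rate. Theorem~\ref{thm:low} and $\mu\ge T_0U$ show that it is at least
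$cD^{-4}\sqrt{n/T}$ for estimators of degree $D$, when $n$ is large. So the
familiar slow rate of convex relaxations is optimal among such estimators, up to
the factor $D^4$.

Theorems~\ref{thm:alg} and~\ref{thm:low} also hold for two neighboring models.
The first is the low-rank BTL model~\cite{LuNeg,NOTX} with bounded log-skills.
Sec.~\ref{sec:alg} uses only a bound on $\|\bT\|_{\max}$, which (F1) provides. Up
to row shifts, the log-skills of our instance form the rank-one matrix
$\frac{\log3}2s_mu_i$. The second is the mixture in which each tournament follows
one of a fixed number (at least three) of BTL models with bounded skill ratios.
This is a special case of \eqref{eqn:model}, and our instance has only three
distinct rows.

\section{Conclusion and Future Work}\label{sec:con}
For a fixed number of factors and bounded skill ratios, matches added to a uniform
schedule at arbitrary rates cost almost nothing statistically. For low-degree
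estimators, they raise the required size of the uniform part from $n$ to
$\min\{\sqrt{nT},n^{5/4}\}$. Our polynomial-time estimators attain this threshold
up to logarithms.

Several questions remain. We do not know whether the assumption following
Proposition~\ref{prop:test} can be derived from a standard one, such as the
hardness of noisy 3-XOR. Our algorithm uses sample splitting, so it does not cover
an organizer who adds matches after seeing the uniform ones. The exponent $1/3$ in
Theorem~\ref{thm:alg} is not claimed to be optimal, and our bounds are shown to
match only for $M=N$. The regime with far more players than tournaments is of
particular interest for tennis.

\end{document}
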